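# Look-Ahead Cooperation for the State-Dependent Generalized Multiple-Access Channel: Exact Linear and Approximate Gaussian Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user generalized multiple-access channel (GMAC) in which each encoder knows a common state and a private state noncausally. We prove an achievable rate region that contains the region of Emadi, Khormuji, Skoglund and Aref, together with an outer bound. The two bounds coincide for every linear deterministic GMAC over a finite field with independent uniform states. For every Gaussian GMAC with $d$ real antennas per node, Gaussian states and independent noises, they determine the capacity region to within $1.8d$ bits in each individual constraint and $4.6d$ bits in the sum constraint. These gaps do not depend on the channel matrices, powers or interference covariances. The earlier region loses an unbounded number of bits on its authors' own scalar Gaussian model, whatever auxiliary variables are chosen. The gain comes from using the feedback links to describe signals of the next block, which the receiver is not required to decode.

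## I. Introduction

In a GMAC each encoder overhears the channel and can use what it hears to help the other. The classical achievable regions are due to Carleial [2] and Willems [3]. For channels with a state known in advance, the basic tools are Gelfand–Pinsker coding [4] and Costa precoding [5]. Emadi *et al.* [1] combined these lines of work for encoders with partial state information. Their main theorem is an inner bound based on partial decode-and-forward and three Gelfand–Pinsker layers. It comes with no converse.

More is known when there is no feedback. Philosof *et al.* [6], [7] showed that distributed states call for structured codes. Padakandla and Pradhan [8] obtained general inner bounds from coset and group codes, and Heidari *et al.* [9] from quasi-group codes. Wang [10] solved a binary-expansion model and approximated the scalar Gaussian capacity region. Khina *et al.* [12] found the multi-antenna capacity at high signal-to-noise ratio, for channel matrices of full row rank and arbitrary interference sequences.

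Two works on cooperation are closest to ours. Wang [11] approximated the capacity of the scalar doubly dirty channel with separate noiseless conferencing links, over which one encoder describes its precoded signal. Zaidi *et al.* [13] let an informed source describe a relay's future input. They also pointed out the obstacle to a converse: an overhearing node may learn even future states, which cannot happen in the models of [14], [15]. Without states, the scalar Gaussian GMAC was approximated by Tuninetti [16].

This paper proves the following.

- An inner bound that contains [1, Theorem 1] for every discrete memoryless (DM) channel (Theorem 1).
- An outer bound that accounts for states learned through feedback and has no auxiliary variables (Theorem 2).
- The capacity region of the multi-antenna Gaussian GMAC with independent noises, to within a constant per antenna (Theorem 3). Neither the region of [1] nor any code that ignores feedback has such a guarantee (Proposition 2).
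- The exact capacity region of the linear deterministic GMAC with independent uniform states (Theorem 4).

Describing a future signal is the idea of [11], [13], and decoding a sum of codewords is the idea of [19], [6], [8]. We send the descriptions in band, on a layer that the receiver ignores. We also select the coset and unstructured codewords jointly, which gives each user its own coset gain; the possible benefit of joint processing was noted in [8, Remark 4]. The error analysis uses the binning method of Yassaee *et al.* [17].

We do not claim that our region contains the group-code regions of [8], [9] or all the relay bounds of [13], and we give no cardinality bounds.

*Organization:* Section II defines the model. Sections III and IV give the inner and outer bounds. Sections V and VI treat Gaussian and linear channels, and Section VII concludes.

*Notations:* Throughout, $k\in\{1,2\}$ and $\bar k=3-k$. Boldface denotes a sequence of length $n$. Logarithms are binary, $[x]^+=\max\{x,0\}$, $\mathsf C(x)=\frac12\log(1+x)$ and $\ell(K)=\frac12\log\det K$. Differential entropy $h$ is normalized by subtracting $\frac12\log 2\pi e$ per dimension, so that $\mathcal N(0,K)$ has entropy $\ell(K)$.

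## II. Channel Model

The state $S=(S_0,S_1,S_2)$ is i.i.d. with law $p(s_0)p(s_1|s_0)p(s_2|s_0)$. The channel $p(y_1,y_2,y_3|x_1,x_2,s)$ is memoryless. The messages $M_k\in[1:2^{nR_k}]$ are uniform and independent of each other and of the states. The input $X_{k,t}$ is a function of $(M_k,S_0^n,S_k^n,Y_k^{t-1})$, and the receiver estimates both messages from $Y_3^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability.

A *DM* GMAC has finite alphabets. A *Gaussian* GMAC has $X_k,Y_j\in\mathbb R^d$ and

$$Y_j=A_{j1}X_1+A_{j2}X_2+D_{j0}S_0+D_{j1}S_1+D_{j2}S_2+Z_j,\qquad j=1,2,3. \tag{1}$$

The matrices are arbitrary. The $S_i$ and $Z_j$ are independent standard Gaussian vectors, and the $S_i$ may have any finite dimension. The power constraints are $\sum_t\mathbb E\|X_{k,t}\|^2\le nP_k$, with $P_k>0$.

A *linear* GMAC is the DM channel given by (1) over a finite field, with $Z_j=0$ and independent uniform state vectors. In both cases we write

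$$A_k=A_{3k},\qquad G_k=A_{\bar kk},\qquad D_i=D_{3i}.$$

## III. Achievable Rate Region

We keep the layers $V=(U,V_1,V_2,V_{13},V_{23})$ of [1], with $V_0:=U$, and add four variables at encoder $k$:

- a coset variable $L_k$;
- a planned signal $T_k$;
- a description $W_k$ of $T_k$, given in advance to the other encoder;
- a codeword $F_k$ that carries the next description.

What encoder $k$ holds before and after transmission is denoted by

$$\Pi_k=(S_0,S_k,U,V_k,V_{k3},L_k,T_k,W_1,W_2),\qquad O_k=(\Pi_k,X_k,Y_k).$$

Call a law *admissible* if it factors as

$$p(s)\,p(u|s_0)\prod_k p(v_k,v_{k3},l_k,t_k|u,s_0,s_k)\,p(w_k|t_k)\ \prod_k p(f_k,x_k|\pi_k)\ \ p(y_1,y_2,y_3|x_1,x_2,s) \tag{2}$$

and, for each $k$, either $W_k$ is constant or

$$I(T_k;W_k)<I(F_k;O_{\bar k})-I(F_k;\Pi_k). \tag{3}$$

Here $V$ and $F_k$ are finite-valued, $L_1,L_2$ lie in a common finite field, and $T_k,W_k$ are finite-valued or real vectors. For a Gaussian channel we also require $\mathbb E\|X_k\|^2<P_k$.

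Let $\mathcal J$ consist of the full index set $\{0,1,2,13,23\}$ and the eight nonempty sets $J_1\cup J_2$ with $J_k\in\{\emptyset,\{k3\},\{k,k3\}\}$. Put $R_J=R_1+R_2$ for the full set, and $R_J=\sum_{k:\,k3\in J}R_{k3}$ otherwise. With $L=L_1+L_2$, define

$$I_J=I(V_J;Y_3|V_{J^c})-I(V_J;S|V_{J^c}),\qquad \Gamma_k=H(L_k|VS)-H(L|VY_3).$$

**Theorem 1.** *For a DM or Gaussian GMAC, let $\mathcal R$ be the closed convex hull of the pairs $(R_1,R_2)=(R_{12}+R_{13},\,R_{21}+R_{23})$ whose four parts are nonnegative and satisfy, for some admissible law,*

$$R_{k\bar k}\le\big[I(V_k;O_{\bar k})-I(V_k;US_0S_k)\big]^+,\qquad k=1,2, \tag{4}$$

$$R_J\le\Big[I_J+\min_{k:\,k3\in J}\Gamma_k\Big]^+,\qquad J\in\mathcal J. \tag{5}$$

*Then $\mathcal R\subseteq\mathcal C$.*

**Remark 1.** The region $\mathcal R_0$ of [1, Theorem 1] is contained in $\mathcal R$. Take $L_k,T_k,W_k,F_k$ constant. Then (2) is the law used in [1], and $\Gamma_k=0$. The bound on $R_{k\bar k}$ in [1] is

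$$I(V_k;Y_{\bar k}|S_0S_{\bar k}UX_{\bar k})-I(V_k;S_k|S_0U)=H(V_k|US_0S_k)-H(V_k|US_0S_{\bar k}X_{\bar k}Y_{\bar k}),$$

which is at most the right side of (4). When the minima $\delta_1^-,\delta_2^-,\Delta^-$ in [1] are expanded, the chain rule turns its remaining bounds into the nine inequalities $R_J<I_J$.

*Proof of Theorem 1.* By time sharing it suffices to treat one admissible law. Scale the rates down slightly, so that each inequality in (4) and (5) with a positive left side is strict. Choose $\hat R_k$ strictly between the two sides of (3), or $\hat R_k=0$ if $W_k$ is constant. Set

$$\lambda_k=H(L_k|VS)=H(L_k|UV_kV_{k3}S_0S_k),\qquad \lambda=\max\{\lambda_1,\lambda_2\}.$$

We use a preamble followed by $B$ blocks of length $n$. In block $b$, user $k$ has messages $m^b_{k\bar k}$ and $m^b_{k3}$ of rates $R_{k\bar k}$ and $R_{k3}$. The message $m^b_{k\bar k}$ is fixed unless $1\le b\le B-2$.

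**Codebook generation.** Fix a small $\epsilon>0$ and assign bin indices to all sequences as follows.

| Layer | Bin index | Rate of the index | Payload in block $b$ |
|---|---|---|---|
| $U$ | $\phi_0(\mathbf u)$ | $\beta_0=H(U\mid S_0)-\epsilon$ | $m_{12}^{b-2},m_{21}^{b-2}$ |
| $V_k$ | $\phi_k(\mathbf u,\mathbf v_k)$ | $\beta_k=H(V_k\mid US_0S_k)-\epsilon$ | $m_{k\bar k}^b$ |
| $V_{k3}$ | $\phi_{k3}(\mathbf u,\mathbf v_k,\mathbf v_{k3})$ | $\beta_{k3}=H(V_{k3}\mid UV_kS_0S_k)+\lambda_k-\lambda-\epsilon$ | $m_{k3}^b$ |
| $L_k$ | $\sigma_k=\mathsf H\mathbf l_k+\gamma_k(\mathbf u,\mathbf v_k,\mathbf v_{k3})$ | $\lambda$ | none |
| $F_k$ | $\psi_k(\mathbf f_k)$ | $H(F_k\mid\Pi_k)-\epsilon$ | description of $\mathbf w_k^{b+1}$, of rate $\hat R_k$ |

The maps $\phi_j,\psi_k$ are uniformly random functions into binary strings. The maps $\gamma_k$ are uniformly random functions into vectors over the field. The matrix $\mathsf H$ is uniformly random and common to both users. All of these are independent.

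Appending independent uniform variables to $U,V_k,V_{k3},F_k$ leaves (3)–(5) unchanged. We may therefore assume that each binary index is longer than its payload.

The *target* of an index is its payload, padded with zeros, plus a uniform dither. Dithers are known to all nodes and are independent across indices and blocks. Every node thus knows the part of each target outside the payload, which we call its *public part*.

**Generating $\mathbf x_k^b$ at encoder $k$.** To *select* a sequence means to draw it from its conditional product law under (2), conditioned further on its bin index being equal to the target. If that event has probability zero, an arbitrary sequence is used.

- *Planning, before block $b-1$ begins.* Both encoders select the same $\mathbf u$ given $\mathbf s_0^b$, using shared randomness. Encoder $k$ selects $\mathbf v_k$ given $(\mathbf u,\mathbf s_0^b,\mathbf s_k^b)$. Given all of these, it selects the pair $(\mathbf v_{k3},\mathbf l_k)$ so as to meet both of their targets, and then draws $\mathbf t_k$ from its conditional product law. It obtains $\mathbf w_k$ and its description from Lemma 2 in Appendix I. The description is sent in block $b-1$, or in the preamble if $b=1$.
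- *Transmission, in block $b$.* Encoder $k$ now has $\mathbf w_1$ and $\mathbf w_2$. It selects $\mathbf f_k$ given $\boldsymbol\pi_k$ and draws $\mathbf x_k$ from $\prod_t p(x_{k,t}|f_{k,t},\pi_{k,t})$. In the Gaussian case it sends zero instead if $\|\mathbf x_k\|^2>nP_k$.

The schedule is causal, because the messages carried by $\mathbf u$ in block $b$ are exchanged in block $b-2$. The payload of $F_k$ in block $B$ is fixed.

**Decoding.** For a finite-valued variable $C$, call $\mathbf c$ *likely given* $\mathbf a$ if $p(\mathbf c|\mathbf a)\ge2^{-n(H(C|A)+\epsilon)}$.

- *At encoder $\bar k$.* After each block it finds sequences $\hat{\mathbf v}_k$ and $\hat{\mathbf f}_k$, each likely given $\mathbf o_{\bar k}$ and each matching the public part of its target. It reads the payloads from their bin indices. A layer with an empty payload is skipped.
- *At the receiver.* Decoding runs backward [3], so $m_{12}^b$ and $m_{21}^b$ are known when block $b$ is processed. The receiver finds any $(\hat{\mathbf v},\hat{\mathbf l})$ such that $(\hat{\mathbf v}_J,\hat{\mathbf l})$ is likely given $(\hat{\mathbf v}_{J^c},\mathbf y_3)$ for every $J\in\mathcal J$. The tuple must match the whole targets of $\phi_1,\phi_2$ and the public parts for $\phi_0,\phi_{13},\phi_{23}$. It must also satisfy

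$$\mathsf H\hat{\mathbf l}+\sum_k\gamma_k(\hat{\mathbf u},\hat{\mathbf v}_k,\hat{\mathbf v}_{k3})=\sigma_1+\sigma_2, \tag{6}$$

where $\sigma_1,\sigma_2$ denote the targets. The receiver reads the payloads from the bin indices of this tuple.

Appendix I shows that the error probability vanishes, and that the preamble needs only $\kappa n$ channel uses with $\kappa$ independent of $B$. Letting $n\to\infty$ and then $B\to\infty$ proves the theorem. ∎

## IV. Outer Bound

For an input law $p(x_1,x_2|s)$ define

$$\Psi_k=I(X_k;Y_{\bar k}Y_3|X_{\bar k}S)+I(X_{\bar k};Y_3|S_0S_{\bar k})-I(X_{\bar k};S_k|S_0S_{\bar k}).$$

Write $\tilde S=(S_0,S_2)$. The chain rule gives

$$\Psi_1=H(Y_3|\tilde S)+H(S_1Y_2|Y_3X_2\tilde S)-H(S_1|\tilde S)-H(Y_2Y_3|X_1X_2S), \tag{7}$$

and $\Psi_2$ is symmetric. For Gaussian channels, read $h$ for $H$ in this section.

**Theorem 2.** *For a DM or Gaussian GMAC, every $(R_1,R_2)\in\mathcal C$ and every $\epsilon>0$, there is a law $p(x_1,x_2|s)$, meeting the power constraints if there are any, such that*

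$$R_k\le I(X_k;Y_{\bar k}Y_3|X_{\bar k}S)+\epsilon,\qquad k=1,2,$$

$$R_1+R_2\le\min\{I(X_1X_2;Y_3|S),\Psi_1,\Psi_2\}+\epsilon.$$

*Proof.* Take a sequence of reliable codes, and let $(X_1,X_2,S,Y_1,Y_2,Y_3)$ be the symbols at an independent uniform time. Apply Fano's inequality to $I(M_k;Y_{\bar k}^nY_3^n|M_{\bar k}S^n)$ and to $I(M_1M_2;Y_3^n|S^n)$. Expanding in time gives the three cut-set bounds, since $X_{\bar k,t}$ is determined by $(M_{\bar k},S^n,Y_{\bar k}^{t-1})$.

For $\Psi_1$, let $\Delta=(M_1,M_2,\tilde S^n)$. Fano's inequality gives

$$\begin{aligned}n(R_1+R_2)-o(n)&\le H(Y_3^n|\tilde S^n)-H(Y_3^n|\Delta)\\&=H(Y_3^n|\tilde S^n)+H(S_1^nY_2^n|Y_3^n\Delta)-H(S_1^nY_2^nY_3^n|\Delta).\end{aligned}$$

The first term is at most $nH(Y_3|\tilde S)$. In the second term we expand the state and the overheard output together:

$$H(S_1^nY_2^n|Y_3^n\Delta)=\sum_tH(S_{1,t}Y_{2,t}|S_1^{t-1}Y_2^{t-1}Y_3^n\Delta)\le nH(S_1Y_2|Y_3X_2\tilde S).$$

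The inequality holds because $(\Delta,Y_2^{t-1})$ determines $X_{2,t}$, whatever encoder 2 has learned about $S_1^n$. For the last term, conditioning on the current inputs and using memorylessness gives

$$H(S_1^nY_2^nY_3^n|\Delta)\ge nH(S_1|\tilde S)+nH(Y_2Y_3|X_1X_2S).$$

In the Gaussian case the noises and the power constraints make these block entropies finite. The three estimates give (7), and $\Psi_2$ follows by symmetry. ∎

The opening expansion is in the spirit of [6], [11]. When $Y_{\bar k}$ is deleted, $\Psi_k$ becomes a bound of the type found in [14], [15], which we denote by $\Psi_k^\circ$. The region of [1] never passes this feedback-free bound.

**Proposition 1.** *For every law allowed in [1, Theorem 1] with $I(V;S)<\infty$, the sum-rate bound of that theorem satisfies*

$$I(V;Y_3)-I(V;S)\le\min\{\Psi_1^\circ,\Psi_2^\circ\}.$$

*Proof.* Under such a law $I(X_2;S_1|V\tilde S)=0$. Therefore

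$$\begin{aligned}I(V;Y_3)-I(V;S)&\le I(V;Y_3|\tilde S)-I(V;S_1|\tilde S)\\&\le I(VX_2;Y_3|\tilde S)-I(VX_2;S_1|\tilde S)\\&\le I(X_2;Y_3|\tilde S)-I(X_2;S_1|\tilde S)+I(V;Y_3|X_2S).\end{aligned}$$

The last term is at most $I(X_1;Y_3|X_2S)$, which gives $\Psi_1^\circ$. The other bound is symmetric. ∎

## V. State-Dependent Gaussian GMAC

### A. Gaussian GMAC with multiple antennas

For matrices $\Sigma_k\succeq0$ with $\operatorname{tr}\Sigma_k\le P_k$, put $K_k=A_k\Sigma_kA_k^{\mathsf T}$ and $Q_k=D_kD_k^{\mathsf T}$. Define

$$\begin{aligned}r_k&=\ell\big(I+\Sigma_k^{1/2}(A_k^{\mathsf T}A_k+G_k^{\mathsf T}G_k)\Sigma_k^{1/2}\big),\\ s&=\ell(I+K_1+K_2),\\ u_k&=\ell(I+K_1+K_2+Q_k)-\ell(I+K_k+Q_k).\end{aligned}$$

Let $\mathcal G(a,b)$ be the union over $(\Sigma_1,\Sigma_2)$ of the nonnegative pairs with

$$R_k\le[r_k-ad]^+,\qquad R_1+R_2\le\big[\min\{s,\ r_1+u_1,\ r_2+u_2\}-bd\big]^+.$$

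**Theorem 3.** *For every Gaussian GMAC (1),*

$$\mathcal G(1.8,\,2.8)\subseteq\mathcal R\subseteq\mathcal C\subseteq\mathcal G(0,\,-1.8).$$

*In particular, if $(R_1,R_2)\in\mathcal C$, then $([R_1-4.6d]^+,[R_2-4.6d]^+)\in\mathcal R$.*

*Proof.* The last inclusion is derived from Theorem 2 in Appendix III. We prove the first one. By continuity, assume $\operatorname{tr}\Sigma_k<P_k$. We take $U,V_1,V_2$ constant and $R_{12}=R_{21}=0$. We use Gaussian auxiliaries and suppose $D_0=0$; Appendix II justifies both steps.

Let $r_k',s',u_k'$ be the values of $r_k,s,u_k$ at $(\Sigma_1/2,\Sigma_2/2)$. Each is at least its unprimed value minus $d/2$. For $u_k$ this follows from the identity

$$u_k=\ell\big(I+K_{\bar k}^{1/2}(I+K_k+Q_k)^{-1}K_{\bar k}^{1/2}\big).$$

**Signals.** Fix $0\preceq\Omega_k\preceq\Sigma_{\bar k}/2$, to be chosen below, and set

$$E_k=I+K_k/2,\qquad C_k=A_{\bar k}\Omega_kA_{\bar k}^{\mathsf T},\qquad \Lambda_k=E_k+C_k+Q_k.$$

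Take $X_k'\sim\mathcal N(0,\Sigma_k/2)$, $W_k\sim\mathcal N(0,\Omega_k)$, $Z_k'\sim\mathcal N(0,I)$ and $L_k'\sim\mathcal N(0,\Lambda_k)$. These are independent of each other and of the states and noises. Define

$$\begin{aligned}X_k&=X_k'+W_{\bar k},&\qquad T_k&=A_kX_k'+A_{\bar k}W_k+Z_k',\\ L_k&=T_k+D_kS_k,& V_{k3}&=L_k+L_{\bar k}'.\end{aligned} \tag{8}$$

Thus the part $W_k$ of the signal planned by encoder $k$ is transmitted by the other encoder.

This law has the form (2): encoder $k$ generates $(T_k,L_k,V_{k3})$, then $W_k$ given $T_k$, and then $X_k'$ given $(T_k,W_k)$. We have $\operatorname{Cov}X_k\preceq\Sigma_k$, $\operatorname{Cov}L_k=\Lambda_k$ and

$$Y_3=L+Z_3-Z_1'-Z_2'. \tag{9}$$

**The feedback links.** The residual $\tilde X_k=X_k'-\mathbb E[X_k'|T_k,W_k]$ is independent of $\Pi_k$. After subtracting its own input and states, encoder $\bar k$ has

$$\tilde Y=G_k\tilde X_k+\Theta_k+Z_{\bar k},$$

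where $\Theta_k$ is a linear function of $(T_k,W_1,W_2,S_k)$.

Following Costa [5], take $F_k=G_k\tilde X_k+\alpha\Theta_k$, where $\alpha$ is the regression matrix of $G_k\tilde X_k$ on $G_k\tilde X_k+Z_{\bar k}$. Then $F_k$ lies in the range of $\operatorname{Cov}(G_k\tilde X_k)$, and $F_k-\alpha\tilde Y$ is independent of $\tilde Y$. Computing entropies on that range gives

$$\begin{aligned}I(F_k;\tilde Y)-I(F_k;\Pi_k)&=I(\tilde X_k;G_k\tilde X_k+Z_{\bar k})\\&=I(X_k';G_kX_k'+Z_{\bar k}\,|\,A_kX_k'+Z_k')=r_k'-\ell(E_k).\end{aligned}$$

Since $I(T_k;W_k)=\ell(E_k+C_k)-\ell(E_k)$, the description requirement is met if

$$\Omega_k=0\qquad\text{or}\qquad \ell(E_k+C_k)<r_k'. \tag{10}$$

**The receiver.** The bounds (5) reduce to $R_k\le[a_k]^+$ and $R_1+R_2\le[\min_kb_k]^+$, where

$$\begin{aligned}a_k&=h(V_{k3}L_k|S)-h(V_{k3}L|V_{\bar k3}Y_3),\\ b_k&=h(V_{k3}L_k|S)+h(V_{\bar k3}|S)-h(V_{13}V_{23}L|Y_3).\end{aligned} \tag{11}$$

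From (8),

$$h(V_{k3}L_k|S)=\ell(E_k+C_k)+\ell(\Lambda_{\bar k}),\qquad h(V_{\bar k3}|S)=\ell(E_{\bar k}+C_{\bar k}+\Lambda_k).$$

From (9), $h(L|Y_3)\le\ell(3I)$. Since $V_{k3}-L=L'_{\bar k}-L_{\bar k}$, we also have $h(V_{k3}|L)\le\ell(2\Lambda_{\bar k})$.

Each of $V_{13},V_{23},L$ has covariance $\Lambda_1+\Lambda_2$, and the first two are independent. Given these two, $L_1$ and $L_2$ are independent with the same covariance $(\Lambda_1^{-1}+\Lambda_2^{-1})^{-1}$. Hence

$$h(V_{13}V_{23}|L)=\ell(\Lambda_1+\Lambda_2)+\ell\big(2(\Lambda_1^{-1}+\Lambda_2^{-1})^{-1}\big)=\ell(\Lambda_1)+\ell(\Lambda_2)+\tfrac d2.$$

Fix $k$ and abbreviate $E=E_k$, $\Phi=E+Q_k$ and $K=K_{\bar k}/2$. Substituting in (11), and using $E_{\bar k}+C_{\bar k}+\Lambda_k\succeq\Phi+K$, we obtain

$$a_k\ge\ell(E+C_k)-\tfrac d2\log6,\qquad b_k\ge g(C_k)-\tfrac d2\log6, \tag{12}$$

where

$$g(C)=\ell(E+C)-\ell(\Phi+C)+\ell(\Phi+K).$$

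The function $g$ is nondecreasing, because $\ell(\Phi+C)-\ell(E+C)=\ell(I+Q_k^{1/2}(E+C)^{-1}Q_k^{1/2})$. Neither (10) nor (12) involves $\Omega_{\bar k}$, so the two descriptions can be chosen separately.

**Choice of $\Omega_k$.** Take independent vectors $X\sim\mathcal N(0,\Sigma_{\bar k}/2)$, $N\sim\mathcal N(0,\Phi)$ and $N'\sim\mathcal N(0,E)$, and let $\xi=A_{\bar k}X$. Put

$$\Omega^*=\operatorname{Cov}(X|\xi+N),\qquad C^*=A_{\bar k}\Omega^*A_{\bar k}^{\mathsf T}.$$

Then $\Omega^*\preceq\Sigma_{\bar k}/2$ and $C^*=\operatorname{Cov}(N|\xi+N)\preceq\Phi$. By data processing,

$$\ell(E+C^*)=h(\xi+N'|\xi+N)\ge h(\xi+N')-I(\xi;\xi+N)=s'-u_k'. \tag{13}$$

For $0\preceq C\preceq C^*$ we have $\Phi+C\preceq2\Phi$, and so

$$g(C)\ge\ell(E+C)+u_k'-d/2. \tag{14}$$

Move $\Omega_k$ linearly from $0$ to $\Omega^*$, and then from $\Omega^*$ to $\Sigma_{\bar k}/2$. Along this path $\ell(E+C_k)$ is continuous and nondecreasing, starting at $\ell(E)\le r_k'$ and ending at $s'$. Stop when it first equals $r_k'$, or at the end if it never does. Then $\ell(E+C_k)=\min\{r_k',s'\}$, and there are two cases.

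- If we stop before $\Omega^*$, then (14) gives $g(C_k)\ge r_k'+u_k'-d/2$.
- Otherwise, monotonicity, (13) and (14) give $g(C_k)\ge g(C^*)\ge s'-d/2$.

Returning to the unprimed quantities in (12),

$$a_k\ge\min\{r_k,s\}-\tfrac d2\log12,\qquad b_k\ge\min\{r_k+u_k,s\}-\tfrac d2\log48.$$

The stopping point either satisfies (10) or is a limit of earlier points that do. Since $\frac12\log12<1.8$ and $\frac12\log48<2.8$, the first inclusion follows. ∎

### B. Gaussian GMAC with a single antenna

The Gaussian model of [1] is $Y_j=X_1+X_2+S_0+S_1+S_2+Z_j$, with noise variances $N_j>0$ and state variances $\tilde Q_i$. Rescaling puts it in the form (1).

**Proposition 2.** *For this model, Theorem 3 holds with $d=1$, with no union, and with*

$$r_k=\mathsf C\Big(\frac{P_k}{N_3}+\frac{P_k}{N_{\bar k}}\Big),\qquad s=\mathsf C\Big(\frac{P_1+P_2}{N_3}\Big),\qquad u_k=\mathsf C\Big(\frac{P_{\bar k}}{N_3+P_k+\tilde Q_k}\Big).$$

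*Suppose further that $P_1=N_3=1$, $P_2=\tilde Q_1=\rho$ and $N_2=1/\rho$, the other parameters being arbitrary. Then $\mathcal R$ contains every nonnegative pair with $R_1+R_2\le\mathsf C(\rho)-2.8$. In contrast, every pair in $\mathcal R_0$, and every pair achievable without feedback, has $R_1+R_2\le2.8$.*

*Proof.* For $d=1$, the quantities $r_k$, $s$ and $r_k-\ell(1+K_k+Q_k)$ are nondecreasing in $(\Sigma_1,\Sigma_2)$. Hence so is $r_k+u_k$, and $\Sigma_k=P_k$ is optimal.

In the example, $r_1,r_2,s\ge\mathsf C(\rho)$ and $u_k\ge0$. This proves the claim about $\mathcal R$.

The calculation in Appendix III, applied with the feedback outputs replaced by pure noise, gives for every input law that meets the power constraints

$$\Psi_1^\circ\le\mathsf C(1)+\mathsf C\Big(\frac{\rho}{1+\rho}\Big)+1.8\le2.8.$$

Proposition 1 applies this bound to $\mathcal R_0$, and Theorem 2 applies it to codes without feedback. ∎

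## VI. State-Dependent Linear GMAC

In this section, rates and entropies are measured in field symbols. Define

$$r_k=\operatorname{rank}\begin{bmatrix}A_k\\G_k\end{bmatrix},\qquad s=\operatorname{rank}[A_1\ A_2],\qquad u_k=\operatorname{rank}[A_1\ A_2\ D_k]-\operatorname{rank}[A_k\ D_k].$$

**Theorem 4.** *For every linear GMAC, $\mathcal R=\mathcal C$, and this region consists of the nonnegative pairs with*

$$R_1\le r_1,\qquad R_2\le r_2,\qquad R_1+R_2\le\min\{s,\ r_1+u_1,\ r_2+u_2\}.$$

*Proof.* **Converse.** The cut-set terms in Theorem 2 are at most $r_k$ and $s$. In (7) the last term is zero, and $H(Y_3|\tilde S)\le\operatorname{rank}[A_1\ A_2\ D_1]$.

The triple $(S_1,\ G_1X_1,\ A_1X_1+D_1S_1)$ lies in a space of dimension $\dim S_1+r_1$. The projection of that space on the last component has dimension $\operatorname{rank}[A_1\ D_1]$. Therefore

$$H(S_1Y_2|Y_3X_2\tilde S)\le H(S_1,G_1X_1\,|\,A_1X_1+D_1S_1)\le\dim S_1+r_1-\operatorname{rank}[A_1\ D_1].$$

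Since $H(S_1|\tilde S)=\dim S_1$, we get $\Psi_1\le r_1+u_1$. The bound on $\Psi_2$ is symmetric.

**Achievability.** Let $\mathcal A_k=\operatorname{im}A_k$, $\mathcal A=\mathcal A_1+\mathcal A_2$ and $\mathcal M_k=\mathcal A_k+\operatorname{im}D_k$. Refine the chain

$$\mathcal A_k\subseteq\mathcal A\cap\mathcal M_k\subseteq\mathcal A$$

into steps of dimension one, and let $\mathcal E_k$ be the member of dimension $\min\{r_k,s\}$. Put $\mathcal L_k=\mathcal E_k+\mathcal M_k$.

We have $\mathcal E_k=\mathcal A_k+(\mathcal E_k\cap\mathcal A_{\bar k})$. So $A_{\bar k}$ maps some input subspace bijectively onto a complement of $\mathcal A_k$ in $\mathcal E_k$. Let $W_k$ be uniform on that subspace.

Use (8) with $X_k'$ uniform, $Z_k'=0$ and $L_k'$ uniform on $\mathcal L_k$. Then $T_k$ is uniform on $\mathcal E_k$ and $L_k$ is uniform on $\mathcal L_k$. We regard the vectors $L_k$ as elements of an extension field. By Appendix II we may take $D_0=0$, so that $Y_3=L$.

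Since $V_{k3}-L\in\mathcal L_{\bar k}$, the discrete form of (11) gives

$$a_k\ge\dim\mathcal E_k,\qquad b_k\ge\dim\mathcal E_k+\dim(\mathcal A+\mathcal M_k)-\dim(\mathcal E_k+\mathcal M_k).$$

If $\mathcal E_k\subseteq\mathcal M_k$, the last expression equals $\min\{r_k,s\}+u_k$. Otherwise $\mathcal E_k\cap\mathcal M_k=\mathcal A\cap\mathcal M_k$, and it equals $s$. These are the required bounds.

It remains to check (3). Write $X_k'$ as a linear function of $A_kX_k'=T_k-A_{\bar k}W_k$ plus a vector $\tilde X_k$ that is uniform on $\ker A_k$ and independent of $\Pi_k$. Take $F_k=G_kX_k+D_{\bar kk}S_k$, which encoder $\bar k$ can compute. The right side of (3) is then

$$H(F_k|\Pi_k)=\dim G_k(\ker A_k)=r_k-\operatorname{rank}A_k\ge H(W_k).$$

If $W_k$ is not constant, make it slightly nonuniform on its subspace. This lowers $H(W_k)$ and leaves the right side of (3) unchanged, so (3) holds. The quantities $a_k,b_k$ are continuous in the perturbation, and $\mathcal R$ is closed. ∎

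**Remark 2.** By Proposition 1, the sum rate of $\mathcal R_0$ is at most $\min_k(\operatorname{rank}A_k+u_k)$. For the scalar channel $Y_3=X_2+S_1$, $Y_2=X_1$, $Y_1=0$, this is zero, whereas $\mathcal R$ is the whole triangle $R_1+R_2\le1$. The inclusion in Remark 1 can therefore be strict even for binary alphabets.

## VII. Conclusions

Feedback that is used only for the message cooperation of [1] cannot lift the sum rate above the feedback-free bounds $\Psi_k^\circ$. Advance descriptions of planned signals remove this restriction. The resulting region contains that of [1], is the capacity region for linear channels with independent uniform states, and is within a constant per antenna of capacity for Gaussian channels with independent noises. The exact Gaussian and general DM capacity regions are not determined here.

## Appendix I

This appendix analyzes the error probability of the scheme in Section III. The first lemma is a two-level form of the leftover hash lemma; compare [17], [20].

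**Lemma 1.** *Let $(\mathbf A,\mathbf C_1,\mathbf C_2)$ be i.i.d., with $C_1,C_2$ finite-valued. For each $\mathbf a$, let two independent random maps send $\mathbf c_1$ and $(\mathbf c_1,\mathbf c_2)$ into sets of sizes $\nu_1$ and $\nu_2$. Suppose that distinct arguments collide with probabilities $1/\nu_1$ and $1/\nu_2$, respectively, and that for some $\delta>0$*

$$\nu_1\le2^{n(H(C_1|A)-2\delta)},\qquad \nu_1\nu_2\le2^{n(H(C_1C_2|A)-2\delta)}.$$

*Then the law of the two indices, given $\mathbf A$ and the maps, tends to the uniform law in expected total variation.*

*Proof.* Restrict $p(\cdot|\mathbf a)$ to the pairs with

$$p(\mathbf c_1|\mathbf a)\le2^{-n(H(C_1|A)-\delta)}\quad\text{and}\quad p(\mathbf c_1,\mathbf c_2|\mathbf a)\le2^{-n(H(C_1C_2|A)-\delta)}.$$

The remaining mass $\mu(\mathbf a)$ has mean tending to one, by the law of large numbers. Let $\tilde p$ be the image of the restricted measure under the maps, and let $\nu=\nu_1\nu_2$. Split pairs of arguments according to whether they differ in $\mathbf c_1$, differ only in $\mathbf c_2$, or coincide. This gives

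$$\nu\,\mathbb E\sum_i\tilde p(i)^2\le\mu^2+2\cdot2^{-n\delta}.$$

By the Cauchy–Schwarz inequality, $\mathbb E\sum_i|\tilde p(i)-\mu/\nu|\le(2\cdot2^{-n\delta})^{1/2}$. The discarded mass adds at most $2(1-\mu)$. ∎

**Lemma 2.** *Let $I(T;W)<\hat R$. For $n$ ranging over the multiples of a fixed integer, there are a variable $\omega$ independent of $\mathbf T$ and a function $\mathbf W$ of $(\mathbf T,\omega)$ such that $(\mathbf T,\mathbf W)$ is i.i.d. with the law of $(T,W)$. With probability tending to one, $\mathbf W$ lies in a list of at most $2^{n\hat R}$ sequences determined by $\omega$.*

*Proof.* We use the strong functional representation lemma [18, Theorem 1]. For variables on Polish spaces with $I=I(T;W)<\infty$, it gives $\omega$ independent of $T$ such that $W$ is a function of $(T,\omega)$ and

$$H(W|\omega)\le I+\log(I+1)+4.$$

Apply it to blocks of a fixed length large enough that this entropy per symbol is below $\hat R$, and take independent copies. List the sequences whose conditional probability given $\omega$ is at least $2^{-n\hat R}$. The law of large numbers completes the proof. ∎

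The description of $\mathbf w_k$ is its position in this list. A fresh shared $\omega$ is used for each user and block.

*Reduction to one block.* Consider a genie-aided system in which all nodes use the true payloads and descriptions, and inputs are never replaced by zero. The actual system agrees with it until the first decoding error, list failure or power violation. It is enough to show that each such event has vanishing probability in each block of the genie-aided system.

In that system, the dither makes each target uniform and independent of the maps and of all variables generated earlier in its block. This includes the target of $F_k$, since the planning of the next block does not involve the dither of $F_k$.

Compare one block with the *ideal law*. Under it, the sequences are i.i.d. according to (2), independently of the maps, and the targets are computed from the sequences. A selection step differs from the corresponding ideal step only in the law of its target.

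Lemma 1 shows that this difference vanishes on average. For $U$, $V_k$ and $F_k$, use it with $C_2$ constant and $\nu_2=1$. For $(V_{k3},L_k)$, use

$$\beta_{k3}\le H(V_{k3}|UV_kS_0S_k)-\epsilon,\qquad \beta_{k3}+\lambda=H(V_{k3}L_k|UV_kS_0S_k)-\epsilon.$$

The collision condition for $\sigma_k$ is supplied by $\gamma_k$ when the sequences $\mathbf v_{k3}$ differ, and by $\mathsf H$ otherwise.

Now replace the selection steps by ideal steps one at a time, in order of generation. By the triangle inequality, the joint law of the maps, targets and sequences approaches the ideal law in total variation. The sharing of $\mathsf H$ is harmless, since under the ideal law all preceding sequences are independent of it. We compute under the ideal law from here on.

List failures and power violations have vanishing probability. The true sequences match all targets and satisfy (6) by linearity. They are likely with probability tending to one. At most $2^{n(H(C|A)+\epsilon)}$ sequences are likely given any $\mathbf a$.

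*Errors at the encoders.* By the union bound, the probability that a wrong $\hat{\mathbf v}_k$ passes the test vanishes if

$$\beta_k-R_{k\bar k}>H(V_k|O_{\bar k})+\epsilon.$$

The corresponding condition for $\hat{\mathbf f}_k$ is

$$H(F_k|\Pi_k)-\epsilon-\hat R_k>H(F_k|O_{\bar k})+\epsilon.$$

For nonempty payloads and small $\epsilon$, these follow from (4) and (3).

*Errors at the receiver.* For a candidate tuple, let $J$ be the set of $j$ such that the argument of $\phi_j$ differs from the true one. The arguments are nested, so $J\in\mathcal J\cup\{\emptyset\}$. If $J=\emptyset$ or $R_J=0$, the candidate yields the correct payloads.

Suppose $R_J>0$. The candidate agrees with the true sequences on $J^c$, so there are at most $2^{n(H(V_JL|V_{J^c}Y_3)+\epsilon)}$ likely candidates of this kind. At least one $\gamma_k$ is evaluated at a new argument. Hence (6) is a uniform test of rate $\lambda$, independent of the tests on the $\phi_j$. Each candidate therefore passes with probability at most a constant times

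$$2^{-n(\sum_{j\in J}\beta_j-R_J+\lambda)}.$$

By (2), the conditional entropies of the $V_j$ that appear in $\beta_j$, $j\in J$, add up to $H(V_J|V_{J^c}S)$. The terms involving $\lambda$ add up to $\lambda_k$ if only one index $k3$ lies in $J$. They add up to $\lambda_1+\lambda_2-\lambda=\min\{\lambda_1,\lambda_2\}$ if both do. The union bound thus vanishes when

$$R_J<I_J+\min_{k:\,k3\in J}\Gamma_k-6\epsilon,$$

which holds by (5) for small $\epsilon$.

*The preamble.* If $W_k$ is not constant, then (2) and (3) give

$$0<I(F_k;O_{\bar k}|\Pi_k)=I(F_k;Y_{\bar k}|\Pi_1\Pi_2X_{\bar k})\le I(X_k;Y_{\bar k}|X_{\bar k}S).$$

In the Gaussian case this forces $G_k\ne0$. Encoder $k$ then reaches a silent encoder $\bar k$ at a positive rate by treating the states as noise.

In the DM case there are a state $s$ of positive probability and letters $x_{\bar k},x_k,x_k'$ such that $x_k$ and $x_k'$ produce different laws of $Y_{\bar k}$. Let encoder $\bar k$ send $x_{\bar k}$. Encoder $k$ signals a zero by sending $x_k$. It signals a one by sending $x_k'$ when it sees $(s_0,s_k)$, and $x_k$ otherwise. The two resulting laws of $(S_0,S_{\bar k},Y_{\bar k})$ differ, so this binary-input channel has positive capacity.

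In both cases the first descriptions can be exchanged reliably, one direction at a time, in $\kappa n$ channel uses.

All randomness in the scheme is independent of the messages, states and channel. Fixing a realization whose error probability is at most the average gives a deterministic code. The power constraints hold for every realization.

## Appendix II

*Removing the common state.* This is Costa's argument, used in a similar way in [1, Appendix II]. Write $Y_3=Y_3^\circ+D_0S_0$, and let $\eta=(V_{13},V_{23},L_1,L_2)$ be as in (8).

There is a linear map $\alpha$ such that $\eta-\alpha Y_3^\circ$ is independent of $(Y_3^\circ,S_0)$. In the Gaussian case it is the regression matrix. In the linear case $(\eta,Y_3^\circ)$ is uniform on a subspace. There we take a linear right inverse of the projection onto $Y_3^\circ$, keep its $\eta$-component, and extend it linearly.

Replace $\eta$ by $\hat\eta=\eta+\alpha D_0S_0$. This preserves (2), because both encoders know $S_0$, and it preserves all entropies conditioned on $S$. Moreover,

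$$\hat\eta-\alpha Y_3=\eta-\alpha Y_3^\circ$$

is independent of $Y_3$. Entropies of linear functions of $\hat\eta$ given $Y_3$ therefore equal those of $\eta$ given $Y_3^\circ$. So $a_k$ and $b_k$ have the same values as for $D_0=0$, and (3) is unaffected.

*Quantizing the Gaussian auxiliaries.* Only $L_k$, $V_{k3}$ and $F_k$ must be made finite-valued. We leave the joint law of the states, inputs, outputs, $T_k$ and $W_k$ unchanged.

Let $L_k^\delta=\lfloor L_k/\delta\rfloor\in\mathbb Z^d$ and $c_\delta=\frac d2\log(2\pi e/\delta^2)$. A quantization cell has volume $\delta^d$, so

$$H(L_k^\delta|VS)\ge h(L_k|VS)+c_\delta.$$

Let $\zeta$ be independent and uniform on $[0,1)^d$. The vector $\delta(L_1^\delta+L_2^\delta+\zeta)$ differs from $L$ by at most $2\delta$ in each coordinate. The matrix $\operatorname{Cov}(L|VY_3)$ is nonsingular. The Gaussian maximum-entropy bound therefore gives, as $\delta\to0$,

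$$H(L_1^\delta+L_2^\delta|VY_3)=h\big(\delta(L_1^\delta+L_2^\delta+\zeta)\,\big|\,VY_3\big)+c_\delta\le h(L|VY_3)+c_\delta+o(1).$$

Reduce each $L_k^\delta$ modulo a prime $q$, and identify $\mathbb F_q^d$ with the additive group of $\mathbb F_{q^d}$. The conditional entropy of the sum cannot increase. By Fatou's lemma, the lower limit of $H(L_k^\delta\bmod q\,|\,VS)$ as $q\to\infty$ is at least $H(L_k^\delta|VS)$. So each $\Gamma_k$ is at least its Gaussian value, up to an arbitrarily small loss.

Finally, quantize $V_{k3}$ and $F_k$ along increasing finite partitions that generate the Borel sets. The conditional entropies of the finite coset variables converge. So do the finite mutual informations in

$$I_J=I(V_J;Y_3V_{J^c})-I(V_J;SV_{J^c}).$$

Also $I(F_k;\tilde Y)$ converges, and quantization cannot increase $I(F_k;\Pi_k)$. Thus (3) is preserved, and the loss in (11) is arbitrarily small.

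## Appendix III

*Proof of the last inclusion in Theorem 3.* Take the law given by Theorem 2, and set $\Sigma_k=\mathbb E X_kX_k^{\mathsf T}$. The maximum-entropy bound gives

$$I(X_k;Y_{\bar k}Y_3|X_{\bar k}S)\le r_k,\qquad I(X_1X_2;Y_3|S)\le\ell(I+2K_1+2K_2)\le s+\tfrac d2.$$

We now bound (7). Its last two terms vanish under our normalization of $h$. Its first term satisfies

$$h(Y_3|\tilde S)\le\ell\big(I+3(K_1+K_2+Q_1)\big)\le\ell(I+K_1+K_2+Q_1)+\tfrac d2\log3. \tag{15}$$

For the second term, rotate $S_1$ into $(S',S'')$ so that $D_1S_1$ depends only on $S'$ and $\dim S'\le d$. Put

$$\Xi=G_1X_1+Z_2,\qquad \Upsilon=A_1X_1+D_1S_1+Z_3.$$

Subtracting known terms and dropping conditioning gives

$$h(S_1Y_2|Y_3X_2\tilde S)\le h(S'')+h(S'\Xi|\Upsilon)=h(S'\Xi|\Upsilon).$$

Let a star denote the corresponding variables when $X_1\sim\mathcal N(0,\Sigma_1)$ is independent of $S'$. The second-moment matrix of $(X_1,S',Z_2,Z_3)$ is at most twice its starred version.

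Subtract from $(S',\Xi)$ the linear function of $\Upsilon$ that is the optimal estimator in the starred model. The residual has dimension at most $2d$, and its second-moment matrix is at most twice that of the starred residual. Hence

$$h(S'\Xi|\Upsilon)\le h(S'^*\Xi^*|\Upsilon^*)+d=r_1-\ell(I+K_1+Q_1)+d. \tag{16}$$

The equality uses $h(S'^*)=0$, $h(\Xi^*\Upsilon^*|S'^*)=r_1$ and $h(\Upsilon^*)=\ell(I+K_1+Q_1)$.

Adding (15) and (16) gives

$$\Psi_1\le r_1+u_1+\tfrac d2\log12\le r_1+u_1+1.8d,$$

and the same argument bounds $\Psi_2$. The set of feasible $(\Sigma_1,\Sigma_2)$ is compact and the bounds are continuous on it. Letting $\epsilon\to0$ in Theorem 2 completes the proof. ∎
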